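# The Number of Forward Solves Needed for Adjoint-Free POD Gradients in Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods based on the proper orthogonal decomposition (POD) need accurate model gradients. We determine how many forward solves this takes when no adjoint is available. We consider a class of parabolic systems with a quadratic nonlinearity and one bounded time-dependent control. It contains the two-dimensional Navier-Stokes equations with tangential Dirichlet control on convex polygons and smooth domains. With high probability, the snapshots of $\exp(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})$ randomly perturbed solves determine the gradient and the whole control-to-state Jacobian to accuracy $\varepsilon$. Up to the constant $C$, no method that learns about the system only from state trajectories does better uniformly over the class. The examples that prove this use two prescribed forcing signals and are not fluid flows. For strongly convex objectives, the number of solves needed for the whole optimization has the same form.

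**Key words.** proper orthogonal decomposition, Navier-Stokes, flow control, sensitivities, adjoint-free optimization, oracle complexity

**Subject classification.** Applied Numerical Mathematics

## 1. Introduction

The trust-region POD method of Arian, Fahl and Sachs [2] optimizes a time-dependent boundary control using only forward solves of the state equation. Its convergence theorem assumes a gradient error condition of the type introduced in [5]. The authors do not expect this condition to hold without sensitivity information. They close by asking how sensitivity snapshots can be used without spoiling the approximation of the state. The obvious obstacle is cost: a control with $n$ time steps has $n$ sensitivity equations.

We show that far fewer forward solves suffice, and we determine their number. Put

$$\mathcal N(\varepsilon)=\exp\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)} .$$

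This function grows faster than every power of $\log(1/\varepsilon)$ and more slowly than every power of $1/\varepsilon$. For the class of systems defined in section 2, with one bounded scalar control, we prove the following.

- With high probability, $\mathcal N(\varepsilon)^{C}$ forward solves give the gradient and the Jacobian to accuracy $\varepsilon$ (Theorem 4.3). The control need not be smooth, and each solve needs only $O(\log(1/\varepsilon))$ correct digits.
- Under box constraints, and with exact solves, an $\varepsilon$-stationary control is found with $\varepsilon^{-2}\mathcal N(\varepsilon)^C$ solves. For a strongly convex objective, $\mathcal N(\varepsilon)^{C}$ solves suffice (Theorem 4.4).
- The class contains the driven cavity of [2], with its discontinuous boundary data, at every Reynolds number (Theorem 5.1).
- If the class admits two prescribed forcing signals and a large enough norm bound, every method that sees only state trajectories needs $\mathcal N(\varepsilon)^{c}$ solves on some member. This holds for the gradient and for strongly convex optimization, even for adaptive randomized methods with exact data (Theorem 5.2).

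The Jacobian itself does not have such a small numerical rank. Already for $\dot y=u$ its singular values decay like $1/j$. What has small rank is the map from past controls to the state at one fixed time. Snapshots reveal this state, and causality lets us assemble the Jacobian one time step after another.

Adjoint and sensitivity snapshots have been added to POD bases in [9, 12], and impulse responses in [15]. Random directional derivatives are used in [11], with a cost that depends on the number of variables. The difficulty of recovering an operator without its transpose is studied in [4, 7], and the adjoint-free rates of [4] are algebraic.

Fitting a time-varying linear model to an ensemble of trajectories is an established idea [14, 17, 19, 21], and Algorithm 1 is a scheme of this kind. Its analysis uses the randomized range finder argument of [8]. Decay of Hankel singular values is known for linear time-invariant parabolic systems [16], and Kolmogorov widths under nonlinear maps are estimated in [6, 23]. We know of no earlier subpolynomial bound on the number of forward solves for a rough control, and of no matching lower bound.

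Section 2 introduces the control problem and section 3 the algorithms. Section 4 contains the upper bounds. Section 5 treats the Navier-Stokes equations and the lower bound, and section 6 discusses the scope of the results.

## 2. The Control Problem and Its Sensitivities

Let $H$ be a real separable Hilbert space with norm $|\cdot|$, and let $A\ge0$ be self-adjoint in $H$. We write $H_s$, $s\in\mathbb R$, for the scale of spaces with norms $|x|_s=|(I+A)^sx|$. We set $S(t)=e^{-tA}$ and $(S*F)(t)=\int_0^tS(t-s)F(s)\,ds$.

The state equation, understood in the mild sense, is

$$\dot y+Ay+B(y,y)=b\,u(t)+\sum_{i=1}^m d_i\,w_i(t),\qquad y(0)=y_0 .\tag{2.1}$$

Here $B$ is symmetric and bilinear, $u$ is the scalar control, and the $w_i$ are prescribed measurable signals. The objective is

$$f(u)=\int_0^T\Big(\tfrac12(Qy,y)+(c(t),y)\Big)dt+\frac\alpha2\|u\|^2,\tag{2.2}$$

where $Q$ is self-adjoint and $\|\cdot\|$ is the norm of $L^2(0,T)$. Up to a constant, this includes the tracking functional of [2] for targets that are bounded in time with values in $L^2$.

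Fix $T$, $K$, $m$ and exponents $0\le\sigma\le\beta<\frac12\le\gamma<1$. The class $\mathcal C$ consists of all problems with the following properties.

- **(A1)** $|B(y,z)|_{\sigma-\gamma}\le K|y|_\sigma|z|_\sigma$ and $|B(y,z)|_{-1/2}\le K|y|_\sigma|z|_\beta$.
- **(A2)** The quantities $|b|_{\sigma-\gamma}$, $|d_i|_{\sigma-\gamma}$, $|y_0|_{\sigma+1-\gamma}$, $\|Q\|$ and $\operatorname{ess\,sup}|c(t)|$ are at most $K$. Moreover $0\le\alpha\le K$ and $\|w_i\|_\infty\le1$.
- **(A3)** For $\|u\|_\infty\le2$ there is a solution $y(u)\in C([0,T];H_\sigma)$ with $|y(u)(t)|_\sigma\le K$.

Constants denoted by $C$, and thresholds such as "sufficiently small", depend only on the parameters of the class. We put $\kappa=(1-\gamma)/2$.

A *run* takes a control with $\|u\|_\infty\le2$ and returns the trajectory $y(u)$. It has *accuracy* $\eta$ if the returned trajectory is within $\eta$ of $y(u)$ in $H$ at all times.

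The sensitivity $z=Jv$ at $u$ in the direction $v$ solves

$$\dot z+Az+2B(y(u),z)=b\,v,\qquad z(0)=0 .\tag{2.3}$$

Let $\Phi(t,s)$ be the evolution operator of the homogeneous equation. Unless stated otherwise, $J$ is regarded as an operator from $L^2(0,T)$ to $L^2(0,T;H)$. Let $h=T/n$, $t_k=kh$ and $I_k=(t_k,t_{k+1}]$. We write $\Pi$ for the $L^2$ projection onto the step functions on this grid.

**LEMMA 2.1.** *Let $\|u\|_\infty\le2$, $\|u+v\|_\infty\le 2$ and $1\le p\le\infty$. Write $\Delta=y(u+v)-y(u)$. Then:*

1. $|y(u)(t)|_{\sigma+\kappa}\le C$.
2. *$J$ maps $L^p(0,T)$ to $L^p(0,T;H_\sigma)$ with norm at most $C$, and*
$$\|\Delta\|_{L^p(H_\sigma)}\le C\|v\|_{L^p},\qquad \|\Delta-Jv\|_{L^p(H_\sigma)}\le C\|v\|_{L^{2p}}^2 .$$
3. $|\Phi(t,s)x|\le e^{C(t-s)}|x|$.
4. $\|J(I-\Pi)\|\le Cn^{\gamma-1}$.

*Proof:* The spectral theorem gives $|S(t)x|_{s+a}\le Ct^{-a}|x|_s$ for $0\le a\le2$ and bounded $t>0$. Since $\gamma+\kappa<1$, the first claim follows from the mild form of (2.1).

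Let $x(\cdot)$ be bounded by $2K$ in $H_\sigma$. The map $z\mapsto S*B(x,z)$ is dominated by convolution with $Ct^{-\gamma}$. With a weight $e^{-\lambda t}$ and $\lambda$ large, its norm on $L^p(H_\sigma)$ is at most $1/2$. Hence

$$z+S*B(x,z)=F\quad\text{has a unique solution, and}\quad\|z\|_{L^p(H_\sigma)}\le C\|F\|_{L^p(H_\sigma)} .\tag{2.4}$$

The second claim follows by applying (2.4) three times:

- to $Jv$, with $x=2y(u)$ and $F=S*(bv)$;
- to $\Delta$, with $x=y(u)+y(u+v)$ and the same $F$;
- to $\Delta-Jv$, with $x=2y(u)$ and $F=-S*B(\Delta,\Delta)$.

By (A1), the form $\langle Az+2B(y(t),z),\varphi\rangle$ is bounded on $H_{1/2}$. Since $\beta<1/2$, interpolation and Young's inequality show that its value at $\varphi=z$ is at least $\frac12|z|_{1/2}^2-C|z|^2$. Lions' theorem on time-dependent forms [13, Chapter 3] gives a variational solution, and the energy inequality gives the third claim for it. By the uniqueness in (2.4), this solution is the mild solution.

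Finally, let $\mathsf k(t)=S(t)b$ for $t>0$ and $\mathsf k(t)=0$ otherwise. Then $|\mathsf k|_\sigma\le Ct^{-\gamma}$ and $|\mathsf k'|_\sigma\le Ct^{-\gamma-1}$. The kernel of $v\mapsto S*(b(I-\Pi)v)$ is $\mathsf k(t-s)$ minus its mean over the grid interval containing $s$. Its norm is at most $|\mathsf k(t-s)|_\sigma+Ch^{-\gamma}$ for $|t-s|\le2h$, at most $Ch(t-s)^{-\gamma-1}$ for $t-s>2h$, and zero otherwise. This majorant has integral at most $Ch^{1-\gamma}$. Young's convolution inequality and (2.4) give the last claim. □

Using the second claim with $p=1$ and $p=2$, we obtain

$$\nabla f(u)=J^*(Qy(u)+c)+\alpha u,\qquad |f(u+v)-f(u)-(\nabla f(u),v)|\le C\|v\|^2 .\tag{2.5}$$

## 3. A POD Model for the Sensitivities

We perturb the control by random binary signals and compute a separate POD at each grid time. Step functions $v$ are identified with their vectors of values $(v_0,\dots,v_{n-1})$.

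**Algorithm 1: Sensitivity model from forward runs**

Let a control with $\|u\|_\infty\le1$, integers $n$ and $r$, and a threshold $0<\mu\le1/n$ be given.

1. Draw step functions $\xi^1,\dots,\xi^r$ whose values are independent uniform random signs. Perform runs at $u$ and at $u+\mu^2\xi^i$. With $\tilde y$ denoting the returned trajectories, set
$$z^i=\mu^{-2}\big(\tilde y(u+\mu^2\xi^i)-\tilde y(u)\big).$$
2. Let $Y(t):\mathbb R^r\to H$ have the columns $r^{-1/2}z^i(t)$. For $k=0,\dots,n-1$, let $Z_k:\mathbb R^r\to H\times\mathbb R$ have the columns $r^{-1/2}\big(z^i(t_k),\sqrt n\,\xi^i_k\big)$.
3. Compute the POD of $Z_k$, keeping the singular values larger than $\mu$. Let $Z_k^\dagger$ be the pseudoinverse of the truncated matrix.
4. For a step function $v$, define $\hat Jv=\hat z$ by
$$\hat z(0)=0,\qquad \hat z(t)=Y(t)\,Z_k^\dagger\big(\hat z(t_k),\sqrt n\,v_k\big)\quad\text{for }t\in I_k .\tag{3.1}$$
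For general $v$, set $\hat Jv=\hat J\Pi v$.
5. Return $\hat J$ and $g=\hat J^*(Q\tilde y(u)+c)+\alpha u$.

Step 5 transposes the known recursion (3.1), whose dimension is at most $r$. The operators $A$ and $B$ and the vectors $b$ and $d_i$ are never used.

The sensitivity snapshots do not compete with the state snapshots for basis functions. If $f^{POD}$ is any differentiable reduced objective built from the state snapshots, the first-order correction of [1] gives the model

$$s\mapsto f^{POD}(u+s)+(g-\nabla f^{POD}(u),s).$$

It has the same state basis and has gradient $g$. If $\|g-\nabla f(u)\|\le\varepsilon$, it satisfies condition (4.10) of [2] with tolerance $\zeta$, for every step, whenever $\|g\|\ge\varepsilon/\zeta$.

For the optimization we take $\mathcal U=\{u:\|u\|_\infty\le1\}$ and let $P$ be the $L^2$ projection onto $\mathcal U$. Stationarity is measured by

$$\chi(u)=\|u-P(u-\nabla f(u))\| .$$

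**Algorithm 2: Adjoint-free optimization**

Let $u_0\in\mathcal U$ and $\varepsilon>0$ be given. Set $\delta_0=1$ and $k=0$.

1. Compute $g_k$ at $u_k$ by Algorithm 1, with target accuracy $\varepsilon/4$ and new random signs.
2. Set $s_k=P(u_k-\delta_kg_k)-u_k$. If $\|s_k\|\le\delta_k\varepsilon$, stop.
3. Compute $f(u_k+s_k)$ by one run.
   - If $f(u_k+s_k)\le f(u_k)-\|s_k\|^2/(2\delta_k)$, the iteration is *successful*. Set $u_{k+1}=u_k+s_k$ and $\delta_{k+1}=\delta_k$, increase $k$ and go to 1.
   - Otherwise set $u_{k+1}=u_k$, $g_{k+1}=g_k$ and $\delta_{k+1}=\delta_k/2$, increase $k$ and go to 2.

The step $s_k$ minimizes the linear model over the admissible steps in the trust region of radius $\|s_k\|$. In a successful iteration one may also try a minimizer of the reduced model, and keep it if it is admissible and has a smaller objective value. This costs one more run and does not affect the analysis.

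## 4. Convergence Results

We first show that the states reachable within a short time lie close to a small subspace.

**LEMMA 4.1.** *Let $\eta$ be sufficiently small and $\theta=1/\mathcal N(\eta)$. Let $\|u\|_\infty\le2$, and let $[a,a']\subset[0,T]$ have length at most $\theta$. There is a subspace $V\subset H_\sigma$ with $\dim V\le\mathcal N(\eta)^C$ such that*

$$\operatorname{dist}_{H_\sigma}(y(u')(a'),V)\le C\eta$$

*for all $u'$ with $\|u'\|_\infty\le2$ that agree with $u$ on $(0,a)$.*

*Proof:* Put $L=\log(1/\eta)$, $X=H_\sigma$ and $X'=H_{\sigma+\kappa-1}$. Then $\|S(t)\|_{X'\to X}\le Ct^{\kappa-1}$.

We begin by approximating the semigroup. Fix an integer $q$. For $0\le i<q$ and $2^{-i-1}<t\le2^{-i}$, set

$$\tilde S(t)=\sum_{l<q}\frac{(2^{-i}-t)^l}{l!}A^lS(2^{-i}),$$

and set $\tilde S(t)=0$ for $t\le2^{-q}$. At a spectral value $\lambda\ge0$, the error on the $i$-th interval is at most

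$$e^{-\lambda2^{-i}}\sum_{l\ge q}\frac{(\lambda2^{-i-1})^l}{l!}\le(2/3)^q\,e^{-\lambda2^{-i}/4}.$$

Hence $\|S(t)-\tilde S(t)\|_{X'\to X}\le C(2/3)^q2^{i(1-\kappa)}$ there. The interval $(0,2^{-q}]$ contributes at most $C2^{-q\kappa}$ to the integral of the error. For a suitable $q\le CL$ we therefore have

$$\int_0^1\|S-\tilde S\|_{X'\to X}\,dt\le\eta,\qquad \int_0^\theta\|\tilde S\|_{X'\to X}\,dt\le C\theta^\kappa .\tag{4.1}$$

Moreover, $\tilde S(t)$ is a linear combination of $\rho=q^2$ fixed operators $S_1,\dots,S_\rho$ from $X'$ to $X$.

Shift time so that $a=0$, and let $x=y(u)(a)$. By Lemma 2.1, $Ax$ is bounded in $X'$. On the window, $y=y(u')$ satisfies

$$y=x+S*(F-B(y,y)),\qquad F=-Ax+bu'+\sum_id_iw_i .$$

Define

$$y^{[1]}=x+\tilde S*F,\qquad y^{[j]}=-\sum_{i+l=j}\tilde S*B(y^{[i]},y^{[l]})\quad(j\ge2).$$

The number of binary trees with $j$ leaves is at most $4^{j-1}$. By (4.1), it follows that

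$$\sup_t|y^{[j]}(t)|_\sigma\le C(C\theta^\kappa)^{j-1}.$$

For small $\eta$, the sum $\bar y=\sum_jy^{[j]}$ thus converges, is bounded by $C$, and solves $\bar y=x+\tilde S*(F-B(\bar y,\bar y))$. Subtracting the two equations gives

$$y-\bar y=(S-\tilde S)*(F-B(y,y))-\tilde S*B(y+\bar y,y-\bar y).$$

The last term can be absorbed on the left, so $\sup_t|y-\bar y|_\sigma\le C\eta$.

Each $y^{[j]}$ takes its values in a subspace $V_j$ that does not depend on $u'$. Indeed, let $V_1$ be spanned by $x$ and the vectors $S_\nu Ax$, $S_\nu b$ and $S_\nu d_i$. Let $V_j$ be spanned by the sets $S_\nu B(V_i,V_l)$ with $i+l=j$. Counting trees again gives

$$\dim V_j\le(4(m+3)\rho^2)^j\le(CL^4)^j .$$

Since $\log(1/\theta)=\sqrt{L\log L}$, the terms with $j>j_0$ sum to at most $C\eta$ for some $j_0\le C\sqrt{L/\log L}$. The space $V=V_1+\dots+V_{j_0}$ has dimension at most $j_0(CL^4)^{j_0}\le\exp(C\sqrt{L\log L})$. □

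For the nonlinear equation, composing many windows would multiply the degrees of these expansions. For the sensitivities, the contributions of the windows simply add.

**COROLLARY 4.2.** *Let $\|u\|_\infty\le1$ and let $\eta$ be sufficiently small. For each $t\in[0,T]$ there is a subspace $W_t\subset H$ with $\dim W_t\le\mathcal N(\eta)^C$ such that*

$$\operatorname{dist}_H((Jv)(t),W_t)\le\eta\|v\|_\infty\qquad\text{for all }v\in L^\infty(0,T).$$

*Proof:* Split $[0,t]$ into at most $1+T\mathcal N(\eta^3)$ windows $[a_j,a_j']$ to which Lemma 4.1 applies with $\eta^3$ in place of $\eta$. Call the resulting subspaces $V^j$.

Let $\|v\|_\infty\le1$, and let $v^j$ be the restriction of $v$ to the $j$-th window, extended by zero. Put $\tau=\eta^{3/2}$. Both $y(u+\tau v^j)(a_j')$ and $y(u)(a_j')$ are within $C\eta^3$ of $V^j$. By Lemma 2.1, their difference divided by $\tau$ is within $C\tau$ of $(Jv^j)(a_j')$. So this vector is within $C\eta^{3/2}$ of $V^j$.

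By linearity,

$$(Jv)(t)=\sum_j\Phi(t,a_j')(Jv^j)(a_j').$$

Take $W_t=\sum_j\Phi(t,a_j')V^j$. The total error is at most $C\eta^{3/2}\mathcal N(\eta^3)\le\eta$. The dimension bound follows from $\mathcal N(\eta^3)\le\mathcal N(\eta)^C$. □

We need one fact about random matrices [22, Theorem 5.39]. If an $r\times d$ matrix has independent isotropic rows with bounded subgaussian norm, then its smallest singular value is at least $\sqrt r-C\sqrt d-t$ with probability at least $1-2e^{-t^2/C}$. We can now prove the main upper bound.

**THEOREM 4.3.** *Consider a problem in $\mathcal C$ and a control with $\|u\|_\infty\le1$. Let $n$ be sufficiently large, $0<\mu\le1/n$ and $0<p<1$. Suppose that the runs have accuracy $\mu^4$ and that*

$$r\ge\mathcal N(\mu)^C+C\log(1/p).$$

*Then every POD basis in Algorithm 1 has at most $\mathcal N(\mu)^C$ elements. With probability at least $1-p$,*

$$\|(\hat J-J)\Pi\|\le Cn^2\mu,\qquad \|\hat J-J\|+\|g-\nabla f(u)\|\le C(n^2\mu+n^{\gamma-1}).\tag{4.2}$$

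*In particular, for small $\varepsilon$, a total of $\mathcal N(\varepsilon)^C+C\log(1/p)$ runs of accuracy $\varepsilon^C$ gives $J$ and $\nabla f(u)$ to within $\varepsilon$ with probability at least $1-p$.*

*Proof:* Give $\mathbb R^n$ the Euclidean norm $|\cdot|$. For a step function $v$, define

$$R_kv=\big((Jv)(t_k),\sqrt n\,v_k\big)\in H\times\mathbb R .$$

Then $\|R_k\|\le C\sqrt n$. By causality, for $t\in I_k$,

$$(Jv)(t)=F_k(t)R_kv,\qquad F_k(t)(x,\nu)=\Phi(t,t_k)x+n^{-1/2}\nu\,(J1_{I_k})(t).$$

Lemma 2.1 gives $\|F_k(t)\|^2\le e^{Ch}+C/n$, so that $\|F_k(t)\|\le1+C/n$.

Let $\Xi$ be the $n\times r$ matrix with columns $r^{-1/2}\xi^i$. Then $\|\Xi\|\le\sqrt n$. By Lemma 2.1 and the accuracy of the runs, $|z^i(t)-(J\xi^i)(t)|\le C\mu^2$. Therefore

$$\|Z_k-R_k\Xi\|\le C\mu^2,\qquad\|Y(t)-F_k(t)Z_k\|\le C\mu^2\quad(t\in I_k).\tag{4.3}$$

By Corollary 4.2 with $\eta=\mu^2$, there are deterministic operators $R_k^0$ of rank at most $d\le\mathcal N(\mu)^C$ with $\|R_k-R_k^0\|\le\mu^2$. Thus

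$$\|Z_k-R_k^0\Xi\|\le C\sqrt n\,\mu^2\le\mu .\tag{4.4}$$

At most $d$ singular values of $Z_k$ can therefore exceed $\mu$. This proves the claim on the size of the bases.

Apply the random matrix bound to the row space of each $R_k^0$, and take a union bound over $k$. The resulting term $\log n\le\log(1/\mu)$ is absorbed by $\mathcal N(\mu)^C$. With probability at least $1-p$, we obtain $|\Xi^Tx|\ge|x|/2$ for all $x$ in all of these row spaces. This event does not depend on the errors of the runs, and we assume from now on that it occurs.

For each $v$ and $k$ there is then a vector $a\in\mathbb R^r$ with $|a|\le2|v|$ and $R_k^0\Xi a=R_k^0v$. By (4.4), $|R_kv-Z_ka|\le3\mu|v|$. Let $P_k=Z_kZ_k^\dagger$ be the orthogonal projection onto the POD space. Since $\|(I-P_k)Z_k\|\le\mu$, we get

$$|(I-P_k)R_kv|\le5\mu|v| .\tag{4.5}$$

Put $\hat F_k(t)=Y(t)Z_k^\dagger$. From (4.3) and $\|Z_k^\dagger\|\le1/\mu$ we have

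$$\|\hat F_k(t)-F_k(t)P_k\|\le C\mu .$$

As $\mu\le1/n$, this implies $\|\hat F_k(t)\|\le1+C/n$. Together with (4.5), it also implies

$$|(\hat F_k(t)-F_k(t))R_kv|\le C\sqrt n\,\mu|v| .$$

For $t\in I_k$, the error $e=\hat Jv-Jv$ satisfies

$$e(t)=\hat F_k(t)(e(t_k),0)+(\hat F_k(t)-F_k(t))R_kv .$$

Hence $|e(t)|\le(1+C/n)|e(t_k)|+C\sqrt n\,\mu|v|$. Starting from $e(0)=0$, induction gives

$$\sup_t|e(t)|\le Cn^{3/2}\mu|v|\le Cn^2\mu\|v\| .$$

This is the first bound in (4.2). The bound on $\hat J-J$ follows from the last claim of Lemma 2.1. The bound on the gradient follows from

$$g-\nabla f(u)=(\hat J-J)^*(Q\tilde y(u)+c)+J^*Q(\tilde y(u)-y(u)).$$

For the final statement, take $n=\lceil C\varepsilon^{-1/(1-\gamma)}\rceil$ and $\mu=n^{-3}$. □

*Remark:* The final statement concerns the gradient in $L^2(0,T)$. The number of runs is therefore independent of the number of variables used to represent the control.

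**THEOREM 4.4.** *Consider a problem in $\mathcal C$ with exact runs, and let $\varepsilon$ be sufficiently small. In the $j$-th call of Algorithm 1, use the parameters of Theorem 4.3 with failure probability $p/(2j^2)$. With probability at least $1-p$, Algorithm 2 stops at a control with $\chi(u_k)\le2\varepsilon$ after at most*

$$C\varepsilon^{-2}\big(\mathcal N(\varepsilon)^C+\log(1/p)\big)$$

*runs. If $f$ is $\lambda$-strongly convex on $\mathcal U$, the factor $C\varepsilon^{-2}$ can be replaced by $C_\lambda\log(1/\varepsilon)$.*

*Proof:* Apply Theorem 4.3 conditionally on the past. With probability at least $1-p$, all gradients have error at most $\varepsilon/4$. We drop the index $k$. The projection satisfies

$$(g+s/\delta,\;u'-u-s)\ge0\qquad\text{for all }u'\in\mathcal U .\tag{4.6}$$

Suppose that the algorithm does not stop, so that $\varepsilon<\|s\|/\delta$. Then (2.5) and (4.6) with $u'=u$ give

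$$f(u+s)-f(u)\le-(3/4-C\delta)\|s\|^2/\delta .$$

The iteration is thus successful whenever $\delta\le1/(4C)$. Consequently $\delta$ stays above a positive constant, and the number of unsuccessful iterations is bounded. Each successful iteration decreases $f$ by at least $\varepsilon^2/C$. Since $|f|\le C$ on $\mathcal U$, there are at most $C\varepsilon^{-2}$ of them.

The function $t\mapsto\|u-P(u-t\nabla f(u))\|/t$ is nonincreasing, and $\delta\le1$. At termination we therefore have $\chi(u)\le\|s\|/\delta+\varepsilon/4\le2\varepsilon$.

Now let $f$ be $\lambda$-strongly convex with minimizer $u_*$. In a successful iteration, (2.5) and (4.6) with $u'=u_*$ give

$$\begin{aligned}f(u+s)-f(u_*)&\le(\nabla f(u),u+s-u_*)+C\|s\|^2-\tfrac\lambda2\|u-u_*\|^2\\&\le\tfrac{2}{\delta}\|s\|\,(\|s\|+\|u-u_*\|)+C\|s\|^2-\tfrac\lambda2\|u-u_*\|^2\\&\le C_\lambda\|s\|^2\le2C_\lambda\big(f(u)-f(u+s)\big).\end{aligned}$$

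The gap $f(u_k)-f(u_*)$ thus decreases geometrically along the successful iterations. A successful iteration requires a gap of at least $\varepsilon^2/C$, so there are at most $C_\lambda\log(1/\varepsilon)$ of them. □

## 5. Flow Control and a Lower Bound

We give two examples. The first places the flow problems of [2] in the class $\mathcal C$. The second shows that the bounds of section 4 have the right form.

### Example 1: Dirichlet control of the Navier-Stokes equations

Let $\Omega\subset\mathbb R^2$ be a convex polygon or a bounded smooth domain, with boundary $\Gamma$. We consider the Navier-Stokes equations with viscosity $\nu>0$ and boundary velocity

$$u(t)\,\mathsf g_0(x)+\sum_{i=1}^mw_i(t)\,\mathsf g_i(x),$$

where the profiles $\mathsf g_i\in L^2(\Gamma)^2$ are tangential. A moving wall of a square cavity is such a profile.

Let $H$ be the space of solenoidal $L^2$ fields with zero normal trace, and let $A$ be the Stokes operator with viscosity $\nu$. The very weak formulation (cf. [18]) is (2.1) with

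$$\langle B(y,z),\varphi\rangle=-\tfrac12\int_\Omega(y\otimes z+z\otimes y):\nabla\varphi,\qquad\langle b,\varphi\rangle=-\nu\int_\Gamma\mathsf g_0\cdot\partial_n\varphi .$$

The $d_i$ are defined like $b$, with $\mathsf g_i$ in place of $\mathsf g_0$.

**THEOREM 5.1.** *Let $y_0\in H_{6/25}$ and $\|w_i\|_\infty\le1$. Let $f$ be given by (2.2) with $Q$ bounded, $c\in L^\infty(0,T;H)$ and $\alpha\ge0$. For every $\nu>0$ and $T>0$, this problem belongs to $\mathcal C$ with $\sigma=1/5$, $\beta=3/10$, $\gamma=24/25$ and some finite $K$. Hence Theorems 4.3 and 4.4 apply to it.*

*Proof:* Constants in this proof depend on the data but not on $u$. On these domains $D(A)\subset H^2(\Omega)^2$ [10, 20]. By interpolation, $H_s\subset H^{2s}(\Omega)^2$ for $0\le s\le1$. The Sobolev embeddings give

$$H_{1/5}\subset L^{10/3},\qquad H_{3/10}\subset L^5,\qquad\nabla H_{3/5}\subset L^{5/2}.$$

Hölder's inequality yields

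$$|B(y,z)|_{-3/5}\le C|y|_{1/5}|z|_{1/5},\qquad|B(y,z)|_{-1/2}\le C|y|_{1/5}|z|_{3/10},$$

which implies (A1). Since $38/25>3/2$, the trace theorem gives $b,d_i\in H_{-19/25}=H_{\sigma-\gamma}$. Thus (A2) holds.

It remains to prove (A3). The contraction principle gives a maximal solution in $C([0,T_*);H_\sigma)$, which can be continued as long as it stays bounded. Write $y=y_1+y_2+y_3$, where

$$y_1=S(\cdot)y_0+S*\Big(bu+\sum_id_iw_i\Big),\qquad y_2=-S*B(y_1,y_1).$$

Then $y_1$ is bounded in $H_{1/5}$ and $y_2$ is bounded in $H_{3/10}$, uniformly for $\|u\|_\infty\le2$. The remainder satisfies $y_3(0)=0$ and

$$\dot y_3+Ay_3+B(2y_1+2y_2+y_3,\,y_3)=-B(2y_1+y_2,\,y_2).$$

The right side is bounded in $H_{-1/2}$. Regard this as a linear equation whose coefficient is locally bounded in $H_\sigma$. As in Lemma 2.1, $y_3$ is its variational solution. Since $\langle B(y_3,y_3),y_3\rangle=0$, the energy inequality bounds $y_3$ in $L^\infty(H)\cap L^2(H_{1/2})$, and hence in $L^5(H_{1/5})$.

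The function $\phi(t)=|y(t)|_{1/5}$ therefore satisfies

$$\|\phi\|_{L^5}\le C,\qquad\phi\le C+C\,t^{-4/5}*\phi^2 .$$

By the Hardy-Littlewood-Sobolev inequality, convolution with $t^{-4/5}$ maps $L^4$ to $L^{20}$. Also $\|\phi^2\|_{L^4}\le\|\phi\|_{L^5}\|\phi\|_{L^{20}}$ on every interval.

Split $[0,t]$, $t<T_*$, into a bounded number of intervals on which $\|\phi\|_{L^5}$ is small. On each interval the new contribution can be absorbed, and induction gives $\|\phi\|_{L^{20}}\le C$. Finally, $t^{-4/5}\in L^{10/9}$ and $\phi^2\in L^{10}$, so Hölder's inequality gives $\phi\le C$. □

### Example 2: A system that hides its gradient

A *snapshot method* chooses controls for exact runs, possibly adaptively and at random. It knows the objective and the parameters of the class. It learns about the state equation only from the returned trajectories.

**THEOREM 5.2.** *Let $m\ge2$ and $K\ge2T+1$. There is a constant $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that, on every problem in $\mathcal C$ with a $1$-strongly convex objective, a snapshot method returns one of the following with probability at least $2/3$:*

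- *an approximation of $\nabla f(0)$ with error at most $\varepsilon$, or*
- *a control $u\in\mathcal U$ with $\chi(u)\le\varepsilon$.*

*Then its worst-case number of runs is at least $\mathcal N(\varepsilon)^{c_0}$.*

*Proof:* We build a system that stores $k^k$ independent functionals of the control and then reads out one unknown combination of them. The storage step uses commutators in the manner of [3]. The last step is the usual hidden-vector argument.

*The system.* Let $k$ be large, and put

$$M=k+2,\qquad D=k^k,\qquad\ell=\frac{T}{9\cdot2^kD}.$$

Let $\mathcal W$ be the Euclidean space with orthonormal basis $e_\pi$, indexed by the words $\pi$ of length at most $k$ over $\{1,\dots,k\}$. Define $N_je_\pi=e_{j\pi}$ for $|\pi|<k$ and $N_je_\pi=0$ for $|\pi|=k$. The words of length $k$ span a copy of $\mathbb R^D$. Let $q$ be a unit vector in it.

The state consists of $a,\omega\in\mathbb R^M$, scalars $s,x,o$, and $\psi\in\mathcal W$. It starts at zero and obeys

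$$\begin{aligned}\dot a_j&=-(j/\ell)a_j+w_1/M,&\dot s&=w_2,&\dot\omega_j&=s\,a_j,\\ \dot x&=u,&\dot\psi&=\sum_{j\le k}\omega_jN_j\psi+\omega_{k+1}\,x\,e_\emptyset,&\dot o&=\omega_{k+2}\,(q,\psi).\end{aligned}\tag{5.1}$$

This has the form (2.1), with $A$ diagonal and nonzero only on the variables $a_j$. The quadratic terms take values in the kernel of $A$. Their bilinear form has norm at most $1$ on $H$, because the $N_j$ have mutually orthogonal ranges that are orthogonal to $e_\emptyset$. Thus (A1) holds. The objective is

$$f(u)=\int_{T-\ell}^To(t)\,dt+\tfrac12\|u\|^2 ,$$

and (A2) holds as well.

*Selecting one coordinate of $a$.* Let $w_1$ take constant values $c_{M-1},\dots,c_0$ on $M$ equal consecutive parts of an interval of length $\ell$. Starting from $a=0$, we reach

$$a_i=\frac{\ell\,(1-e^{-i/M})}{Mi}\sum_{l=0}^{M-1}c_l\,e^{-il/M}.$$

The prefactor is at least $\ell/(2M^2)$. The nodes $e^{-i/M}$ lie in $(0,1)$ and are at least $1/(eM)$ apart. The coefficients of their Lagrange polynomials are therefore at most $(2eM)^M$ in modulus. With $|w_1|\le1$ we can thus reach any multiple of a coordinate vector whose modulus is at most

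$$a_*=\frac{\ell}{2M^2}(2eM)^{-M}.$$

*Moves.* Fix a smooth function $\varphi\ge0$ with support in $(0,1)$ and integral $1$. A move $(j,\pm\tau)$ starts and ends with $a=0$, $s=0$ and $\omega=0$. It occupies three intervals of length $\ell$.

1. Keep $w_2=0$ and steer $a$ to $a_*$ times the $j$-th coordinate vector.
2. Keep $w_1=0$, so that $a_j=a_*e^{-jt/\ell}$ in local time and the other $a_i$ vanish. Take $w_2=\dot s$, where
$$s(t)=\pm\frac{\tau}{a_*\ell^2}\,\varphi'(t/\ell)\,e^{jt/\ell}.$$
Then $\omega_j=\pm\tau\varphi(t/\ell)/\ell$, and the other $\omega_i$ vanish.
3. Keep $w_2=0$ and steer $a$ back to zero, by cancelling its free evolution.

We have $|w_2|\le1$ if $\tau=a_*\ell^3/(CMe^M)$, and we fix this value. Note that

$$\log(1/\ell)+\log(1/\tau)\le Ck\log k .\tag{5.2}$$

The moves act as follows:

- For $j\le k$, the move $(j,\pm\tau)$ replaces $\psi$ by $e^{\pm\tau N_j}\psi$.
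- If $x$ is constant, the move $(k+1,\pm\tau)$ adds $\pm\tau xe_\emptyset$ to $\psi$.
- The move $(k+2,\tau)$ leaves $\psi$ fixed and adds $\tau(q,\psi)$ to $o$.

*Storage.* We define sequences of moves $\mathcal M_\pi^\pm$ recursively. Let $\mathcal M_\emptyset^\pm$ be the move $(k+1,\pm\tau)$. Let $\mathcal M_{j\pi}^\pm$ consist of

$$\mathcal M_\pi^\mp,\qquad(j,-\tau),\qquad\mathcal M_\pi^\pm,\qquad(j,\tau),$$

in this order. If $x$ is constant, then $\mathcal M_\pi^\pm$ adds $\pm xv_\pi$ to $\psi$, where

$$v_\emptyset=\tau e_\emptyset,\qquad v_{j\pi}=(e^{\tau N_j}-I)v_\pi .$$

This follows by induction from

$$e^{\tau N_j}\big(e^{-\tau N_j}(\psi\mp xv_\pi)\pm xv_\pi\big)=\psi\pm x(e^{\tau N_j}-I)v_\pi .$$

The vector $v_\pi$ equals $\tau^{|\pi|+1}e_\pi$ plus terms belonging to longer words. For $|\pi|=k$ we therefore have $v_\pi=\tau^{k+1}e_\pi$ exactly. In this case $\mathcal M_\pi^+$ consists of $3\cdot2^k-2$ moves.

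Enumerate the words of length $k$ as $\pi_1,\dots,\pi_D$. For each $i$ in turn, schedule an idle interval of length $\ell$ followed by $\mathcal M_{\pi_i}^+$. Finish with the move $(k+2,\tau)$. The schedule ends before $T-\ell$, and we set $w_1=w_2=0$ outside the moves.

We now check (A3). We have $|a|_\sigma^2\le2\ell/M$, $|s|\le\ell$ and $|\omega|\le C\tau/\ell$. Also

$$\int_0^T\sum_j|\omega_j|\,dt\le\tau T/\ell\to0\qquad(k\to\infty).$$

For $\|u\|_\infty\le2$ we have $|x|\le2T$, and Gronwall's inequality shows that $\psi$ and $o$ tend to zero uniformly. Thus (A3) holds for large $k$.

*The gradient.* Let $\psi_*(u)$ be the value of $\psi$ at the start of the last move. It is linear in $u$ and independent of $q$. We have

$$f(u)=(G_q,u)+\tfrac12\|u\|^2,\qquad(G_q,u):=\ell\tau\,(q,\psi_*(u)).$$

This defines $G_q$ as a linear function of $q\in\mathbb R^D$.

For large $k$, Gronwall's inequality gives $|\psi_*(u)|\le\|u\|_{L^1}$. Hence $\|G_q\|_\infty\le1$ for unit $q$, and

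$$\nabla f(0)=G_q,\qquad\chi(u)=\|u+G_q\| .$$

Both tasks in the theorem therefore amount to approximating $G_q$ to within $\varepsilon$.

To bound $G_q$ from below, let $u$ be constant on each idle interval and zero elsewhere. Choose the constants so that $x=q_{\pi_i}$ during $\mathcal M_{\pi_i}^+$. Then $\psi_*(u)=\tau^{k+1}q$ and $\|u\|^2\le4|q|^2/\ell$. With (5.2), we obtain for every $q\in\mathbb R^D$

$$\|G_q\|\ge\varsigma\,|q|,\qquad\varsigma=\tfrac12\ell^{3/2}\tau^{k+2}\ge e^{-Ck^2\log k}.\tag{5.3}$$

*The information in the runs.* For any control, the trajectory depends on $q$ only through the single number $(q,\psi_*(u))$. Draw $q$ uniformly from the unit sphere, and fix the internal randomness of the method. Suppose that it uses at most $r=\lfloor D/8\rfloor$ runs. By granting it extra information, we may assume that it observes the inner products of $q$ with exactly $r$ adaptively chosen orthonormal vectors.

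Let $q^\perp$ be the component of $q$ orthogonal to these vectors. By rotational invariance and induction over the runs, $q^\perp$ is, given the observations, uniformly distributed on a sphere in the orthogonal complement. The same induction gives $\mathbb E(1-|q^\perp|^2)=r/D\le1/8$. By Markov's inequality, $|q^\perp|>1/2$ with probability at least $5/6$.

On this event, changing the sign of $q^\perp$ preserves the observations and the conditional law. By (5.3), it changes $G_q$ by more than $\varsigma$. If $\varepsilon\le\varsigma/2$, the method therefore fails with probability at least $5/12$ on average. It then fails with at least this probability for some fixed $q$.

Finally, put $L=\log(1/\varepsilon)$ and $k=\lfloor c_1\sqrt{L/\log L}\rfloor$ with $c_1$ small. Then $\varepsilon\le\varsigma/2$ by (5.3), and $\lfloor k^k/8\rfloor\ge\mathcal N(\varepsilon)^{c_0}$ for a suitable $c_0>0$. □

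## 6. Discussion and Concluding Remarks

Consider a class $\mathcal C$ with $m\ge2$ and $K\ge2T+1$. In the worst case over this class, replacing one adjoint solve by state snapshots costs

$$\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)\Big)$$

forward solves. The same expression describes the cost of strongly convex optimization. This answers the closing question of [2]: sensitivity snapshots can be kept in their own time-local POD bases, where they leave the state basis unchanged, and subpolynomially many solves supply enough of them.

The results are asymptotic. Our constants grow with the Reynolds number and the time horizon, and we make no claim about the savings for a particular small discretization. We count forward solves only, and not the linear algebra performed on the snapshots. The analysis treats one scalar control and does not cover controls that vary freely in space.

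The lower bound concerns methods that see only trajectories. It does not apply to a Galerkin method with direct access to $A$ and $B$. It is also a statement about the class, and the Navier-Stokes equations on a particular domain may need fewer solves. We do not know whether it remains true without prescribed signals when the runs have limited accuracy. For nonconvex objectives, we do not claim that the factor $\varepsilon^{-2}$ in Theorem 4.4 is necessary.
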